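# Some Limits and a Near-Optimal Solution for Keeping Every Item Stable When Featurizing Pretrained Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinates of a pretrained representation can change between runs while its inner products barely move. Featurization aims to turn stable inner products into stable features. We study how well this can be done for every item, in the worst case, when each run is processed on its own.

Suppose $n$ items are embedded in the unit ball of $\mathbb R^d$, with $2\le d\le n$, and no inner product changes by more than $\epsilon$. Consider features of any dimension that exactly reproduce the linear or the Gaussian kernel. We prove that the best achievable bound on an item's squared displacement lies between constant multiples of $\min\{1,(d+\log n)\epsilon\}$ and $\min\{1,d\log(2n/d)\,\epsilon\}$. These bounds match when $n=O(d)$ or $d=O(1)$, and always differ by at most a logarithmic factor.

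In contrast, $O(\sqrt d\,\epsilon)$ is achievable if one averages over items or sees both runs together. At $\epsilon=1/d$ that bound vanishes as $d$ grows, yet every such featurizer moves some item by a constant distance.

## 1 Introduction

Industrial systems refresh their item embeddings regularly, while downstream models are updated on other schedules. The paper *Some Practical Concerns and Solutions for Using Pretrained Representation in Industrial Systems* (Anonymous), which we call the source paper, examines this practice in terms of ***stability***, ***predictability*** and ***computability***.

It argues that the position of an embedding $h(x)$ is unreliable, whereas the inner products $\langle h(x),h(y)\rangle$ are stable. The similarity vector $\vec h(x)=[e^{\langle h(x),h(y)\rangle}]_{y\le n}$ is then stable for each item, but it is too long to use. Section 5 of that paper seeks features that reproduce the Gaussian kernel and are as stable as $\vec h$. It proposes random Fourier features, whose uniform approximation guarantee does not depend on the number of items.

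Random Fourier features do not pass stability from inner products to coordinates. Replacing $h$ by $-h$ changes no inner product, but it moves the features of every normalized item by a constant. One could try to repair this by first rotating $h$ into a canonical position, by using anchor items, or by adding dimensions. We therefore ask ***how stable the inner products must be before any featurization can keep every item stable***. Our contributions are as follows.

- We show that a change of $1/d$ in the inner products can force a constant displacement. For $n\ge d$ and $d$ large, this applies to every featurizer with kernel error at most $c/\sqrt d$.
- We show that, for large $n$, a change of order $1/\log n$ has the same effect. This holds even for $d=2$ and a small constant kernel error.
- We construct an exact featurizer with squared displacement $O(d\log(2n/d)\,\epsilon)$ for every item. It needs no assumption on the spectrum of the representation.

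## 2 Related Work

The closest result is due to Maystre et al. (2025). They show that if inner products change by $\epsilon$ in root mean square, two runs can be rotated to within mean squared distance $\sqrt{2d}\,\epsilon$. Their proof uses the square root of the Gram matrix and an extension of the inequality of Powers & Størmer (1970). Zielnicki & Hsiao (2025) apply such Procrustes alignment to recommender embeddings. These guarantees concern an average item. For the worst item, the operator-norm inequality for square roots (Ando, 1988) gives $n\epsilon$. We show that this bound is optimal up to a constant, among all factorizations, when $n=O(d)$. For larger catalogs we replace $n$ by $d\log(2n/d)$.

Dym et al. (2024) rule out continuous canonicalization under rotations when the output stays in $\mathbb R^d$. That obstruction disappears once extra dimensions are allowed, since the matrix square root is continuous. Our lower bounds are quantitative and allow any output dimension.

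Several of our tools are classical. Section 4.2 uses the second-moment formula for the divergence operator (Nualart, 2006), adapted to a non-Gaussian density. Section 4.3 adapts the expander obstruction to Hilbert embeddings (Linial et al., 1995), with abelian Cayley graphs as in Alon & Roichman (1994) and Khot & Naor (2006). Section 5 combines Nyström features (Williams & Seeger, 2001) with a regularized D-optimal design (Kiefer & Wolfowitz, 1960). The idea of smoothing such designs and differentiating their optimality conditions appears in Lee & Sidford (2019).

## 3 Preliminaries

**Notations.** A representation is a map $h:[n]\to\mathbb R^d$ with $\|h(x)\|\le1$. It is *normalized* if all these norms equal one. Its Gram matrix is $G_h$, and the *drift* between two runs is
$$\Delta(h,h')=\max_{x,y}|G_h(x,y)-G_{h'}(x,y)|.$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural.

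A *featurizer* is any Borel map sending $h$ to vectors $\phi_h(1),\dots,\phi_h(n)$ in a fixed separable real Hilbert space $\mathcal H$. It may inspect the whole catalog, but it sees only one run. Its *kernel error* for a kernel $K$ and its *instability* are
$$\eta(\phi)=\sup_{h,x,y}\big|\langle\phi_h(x),\phi_h(y)\rangle-K(h(x),h(y))\big|,$$
$$\omega_\phi(\epsilon)=\sup_{\Delta(h,h')\le\epsilon}\ \max_x\|\phi_h(x)-\phi_{h'}(x)\|^2 .$$
We call $\phi$ *exact* if $\eta(\phi)=0$.

A random seed shared between runs is covered by taking $\mathcal H=L^2(\text{seed};\mathbb R^m)$. Inner products and squared distances are then averaged over the seed. Thus any rule for rotating a run, followed by random Fourier features with any $m$, is exact for the corresponding Gaussian kernel. This includes alignment to a reference chosen in advance.

On normalized representations we consider kernels $K(u,v)=k(\langle u,v\rangle)$. For $\mu>0$, call $k$ *$\mu$-admissible* if
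$$k(1)=1,\qquad k(0)\ge0,\qquad k(s)-k(s')\ge\mu(s-s')\quad\text{for }-1\le s'\le s\le1 .$$
The linear kernel $\langle u,v\rangle$ and the Gaussian kernel $e^{-\|u-v\|^2}$ are both $e^{-4}$-admissible.

## 4 Main Analysis

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $2\le d\le n$ and $\epsilon>0$, and let $K$ be the linear or the Gaussian kernel. Then*
$$c\min\{1,(d+\log n)\epsilon\}\ \le\ \inf_{\phi\ \mathrm{exact}}\omega_\phi(\epsilon)\ \le\ C\min\{1,d\log(2n/d)\,\epsilon\}.$$
*One featurizer attains the upper bound for all $\epsilon$ simultaneously.*

Appendix F derives the theorem from Propositions 2, 3 and 4. We begin with the natural benchmark.

### 4.1 Two Relaxations with a Better Rate

**Proposition 1.** *Consider the linear kernel and runs with $\Delta(h,h')\le\epsilon$.*

*(a) For each positive probability vector $w$ on $[n]$, one exact featurizer satisfies $\sum_xw_x\|\phi_h(x)-\phi_{h'}(x)\|^2\le\sqrt{2d}\,\epsilon$ for all such pairs.*

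*(b) For each such pair, there are vectors $u_x$ and $u'_x$ with Gram matrices $G_h$ and $G_{h'}$ such that $\max_x\|u_x-u'_x\|^2\le\sqrt{2d}\,\epsilon$.*

Part (a) is the argument of Maystre et al. (2025) with weights, and part (b) follows by minimax. See Appendix B.

**Takeaway.** Any lower bound beyond $\sqrt d\,\epsilon$ must use many runs at once. It must also let the affected item depend on the perturbation.

### 4.2 The Cost of Embedding Dimension

**Proposition 2.** *For each $\mu>0$ there are $c>0$ and $d_0$ with the following property. Let $n\ge d\ge d_0$. Every featurizer of normalized representations with error at most $c/\sqrt d$ for a $\mu$-admissible kernel satisfies $\omega_\phi(1/d)\ge c$.*

The proof, in Appendix C, uses two orthonormal groups of items with random inner products between the groups. When those inner products change, at least one group's features must respond. That response disturbs the inner products inside the group, so a further correction is needed.

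For each item we build a perturbation from its own row of the Gram matrix. This perturbation has entries of order $1/d$ and exposes the correction. If all items withstand their perturbations, an integration-by-parts identity shows that neither group responds, which is a contradiction.

**Takeaway.** At drift $1/d$, any two runs can be aligned so that every squared displacement is $O(d^{-1/2})$. No rule applied separately to each run achieves even $o(1)$. Small singular values are not the cause: the proof only tests stability on Gram matrices with spectrum in $[0.4,1.6]$, apart from duplicated items.

### 4.3 The Cost of Catalog Size

**Proposition 3.** *There are absolute constants $C$ and $n_0$ with the following property. Let $d\ge2$ and $n\ge n_0$. Every featurizer of normalized representations with error at most $\mu/25$ for a $\mu$-admissible kernel satisfies $\omega_\phi(C/\log n)\ge\mu/4$.*

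The proof is in Appendix D. It indexes runs by the vertices of an expander, so that a run and its mirror image are far apart in the graph. Stable features would give a slowly varying function on the graph with mean zero and large norm.

**Takeaway.** Kernel approximation can be uniform over arbitrarily large catalogs. Per-item stability cannot, even for embeddings on a circle.

## 5 Featurizing with Weighted Anchors

The source paper measures each item against random baseline directions. We use the items themselves as baseline directions, with weights that vary smoothly with the Gram matrix.

For $G\succeq0$ and a diagonal matrix $D\succeq0$, put
$$R(G,D)=(I+GD)^{-1}G.$$
This is the covariance that remains after observing a centered Gaussian vector of covariance $G$ with noise precisions $D$.

Let $p=\log(2n/d)$ and $\beta=2d/p$. For $t>0$, let $w^t$ maximize
$$\log\det\big(I+tG\operatorname{diag}(w)\big)-\beta\sum_xw_x\log w_x\tag{1}$$
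over probability vectors. The first term ensures that every item is well explained by the anchors. The entropy term controls how quickly the weights change.

For $G=G_h$ and $j=0,1,\dots$, define
$$E_j=2^j\operatorname{diag}(w^{2^j}),\qquad D_j=\sum_{i<j}E_i,\qquad R_j=R(G,D_j),$$
$$\phi^j(x)=\big(I+E_j^{1/2}R_jE_j^{1/2}\big)^{-1/2}E_j^{1/2}R_je_x,\qquad \phi_h(x)=\bigoplus_{j\ge0}\phi^j(x).\tag{2}$$
Each stage describes part of what the earlier stages left unexplained. Its weights are computed from $G$ itself, which prevents perturbations from compounding across stages.

**Proposition 4.** *For $2\le d\le n$, the featurizer (2) is exact for the linear kernel. It satisfies $\omega_\phi(\epsilon)\le Cd\log(2n/d)\,\epsilon$ for all $\epsilon>0$, where $C$ is an absolute constant.*

The proof is in Appendix E. Keeping only the first $J$ stages gives kernel error at most $8d\,2^{-J}$.

A shared Gaussian projection then shortens the output. For any fixed pair of runs, all features lie in a subspace of dimension at most $2d$. Hence, for $0<\theta<1$, projecting to $m=O(d/\theta^2)$ dimensions preserves all their inner products to within $\theta$ and all their squared distances to within a factor $1\pm\theta$, with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1).

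**Takeaway.** Weighted anchors attain the best possible per-item stability up to a logarithmic factor. Random Fourier features can be applied afterwards to obtain the Gaussian kernel, at the cost of a factor of two in instability.

## 6 Discussion

For exact features, the drift at which constant displacement becomes unavoidable lies between order $1/(d\log(2n/d))$ and order $1/(d+\log n)$. By comparison, $\vec h(x)/\sqrt n$ always has squared displacement at most $e^2\epsilon^2$. Features that reproduce the kernel cannot match this per-item stability.

**Scope and limitation.** Our lower bounds are worst-case statements about feature coordinates. They bear on downstream models that are kept fixed across a refresh. They do not contradict the source paper's experiments, in which downstream models are retrained. They also do not cover pipelines that align each run to its predecessor. We report no experiments and make no claim about the running time of (1).

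**A future direction.** The exact joint dependence on $d$ and $n$ remains open within the logarithmic gap of Theorem 1. We also do not know the optimal rate when a constant kernel error is allowed.

## References

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.

T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Mathematische Zeitschrift*, 1988.

Anonymous. Some practical concerns and solutions for using pretrained representation in industrial systems. Manuscript under double-blind review.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 2006.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

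Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033, 2019.

N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

L. Maystre et al. When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406, 2025.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS*, 2001.

Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 1988.

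K. Zielnicki and K.-J. Hsiao. Orthogonal low rank embedding stabilization. arXiv:2508.07574, 2025.

## A Technical Background

We use three published facts.

1. For $A,B\succeq0$, the quantity $\|A^{1/2}-B^{1/2}\|_F^2$ is at most the trace norm of $A-B$ (Powers & Størmer, 1970).
2. Let $V$ be $r\times r$ with i.i.d. entries from a fixed centered law with variance $\sigma^2$ and finite fourth moment. Then $\|V\|/\sqrt r\to2\sigma$ in probability (Yin et al., 1988).
3. If $U$ is $r\times r$ with independent centered entries in $[-1,1]$, then $\mathbb E\|U\|^4\le Cr^2$. This follows by integrating the tail bound of Vershynin (2018, Theorem 4.4.5).

Fix a probability density $\rho$ that is the square of a smooth function supported in $[-1,1]$. Its Fisher information $I_0=\int\rho'^2/\rho$ is finite.

**Lemma A.1.** *Let $f:\mathbb R^N\to\mathcal H$ be bounded and Borel. Let $\xi$ have independent coordinates with density $\rho$, and set $F(v)=\mathbb Ef(v+\xi)$. Then $F$ is smooth with bounded derivatives, and for every $f_0\in\mathcal H$,*
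$$\sum_i\|\partial_iF(0)\|^2\le I_0\,\mathbb E\|f(\xi)-f_0\|^2 .$$

*Proof.* Differentiating the density gives smoothness and the formula
$$\partial_iF(0)=-\mathbb E\big[(f(\xi)-f_0)\,\rho'(\xi_i)/\rho(\xi_i)\big].$$
The variables $\rho'(\xi_i)/\rho(\xi_i)$ are independent and centered, with second moment $I_0$. Apply Bessel's inequality. ∎

## B Proof of the Result in Section 4.1

Let $W=\operatorname{diag}(w)$ and take $\phi_h(x)=w_x^{-1/2}(W^{1/2}G_hW^{1/2})^{1/2}e_x$. This featurizer is exact. The matrix $W^{1/2}(G_h-G_{h'})W^{1/2}$ has rank at most $2d$ and Frobenius norm at most $\epsilon$. Its trace norm is therefore at most $\sqrt{2d}\,\epsilon$, and Fact 1 gives (a).

For (b), the positive semidefinite $2n\times2n$ matrices with diagonal blocks $G_h$ and $G_{h'}$ form a compact convex set. Each is the Gram matrix of a family $(u_x),(u'_x)$, and $\sum_xw_x\|u_x-u'_x\|^2$ is linear in that matrix and in $w$. By (a) and continuity, its minimum is at most $\sqrt{2d}\,\epsilon$ for every probability vector $w$. The minimax theorem gives (b). ∎

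## C Proof of the Result in Section 4.2

Suppose Proposition 2 fails for some $\mu$. Then there is a sequence of featurizers and $\mu$-admissible kernels with
$$d\to\infty,\qquad \eta\sqrt d\to0,\qquad \omega_\phi(1/d)\to0 .$$
All asymptotic notation refers to this sequence. We may assume $\eta\le1$.

**The runs.** Put $r=\lfloor d/2\rfloor$. For an $r\times r$ matrix $V$ with $\|V\|\le10\sqrt r$, let
$$G(V)=\begin{pmatrix}I&V/(10\sqrt r)\\ V^T/(10\sqrt r)&I\end{pmatrix}.$$
The rows of $G(V)^{1/2}$ give a normalized representation of $2r$ items. Any further items duplicate the first one. Write $a_x(V)$ and $b_z(V)$, for $x,z\in[r]$, for the features of the two groups. Set these to zero when $\|V\|>10\sqrt r$. Their squared norms are at most $1+\eta\le2$.

Draw the entries of $V$ independently with density $1/(\pi\cosh v)$, which has variance $\pi^2/4$. Put $U_{xz}=\tanh V_{xz}$ and $\partial_{xz}=\partial/\partial V_{xz}$. Integration by parts shows that the adjoint of $\partial_{xz}$ is
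$$\partial^*_{xz}=U_{xz}-\partial_{xz}.$$
In particular, $\mathbb E[U_{xz}V_{xz}]=1$ and $\mathbb EU_{xz}^2=\mathbb E[1-U_{xz}^2]=1/2$.

Define $\delta(V)=\omega_\phi(1/d)$ if $\|V\|\le4\sqrt r$, and $\delta(V)=8$ otherwise. By Fact 2, $\mathbb E\delta^2=o(1)$.

If the entries of a matrix $Z$ are at most $2/\sqrt r$ in absolute value, then $\|Z\|\le2\sqrt r$. When $\|V\|\le4\sqrt r$, the runs $V$ and $V+Z$ are thus both defined, and their drift is at most $1/(5r)\le1/d$. Consequently, for every $V$ and every such $Z$,
$$\|a_x(V+Z)-a_x(V)\|^2\le\delta(V).\tag{3}$$

**Two smoothings.** Let $\xi\in\mathbb R^{r\times r}$ have independent entries with density $\rho$. For each $x$, let $\zeta\in\mathbb R^r$ have $\zeta_x=0$ and all other entries independent with density $\rho$. Write $U_x$ for row $x$ of $U$, viewed as a column vector. Define
$$\tilde a_x(V)=\mathbb E_\xi\,a_x(V+\xi/\sqrt r),\qquad \bar a_x(V)=\mathbb E_\zeta\,\tilde a_x(V+\zeta U_x^T/\sqrt r).$$
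Both functions are smooth with bounded derivatives, which justifies the integrations by parts below. From (3) and Lemma A.1 we obtain
$$\|\tilde a_x-a_x\|^2\le\delta,\qquad \|\bar a_x-a_x\|^2\le\delta,\tag{4}$$
$$\sum_{y,z}\|\partial_{yz}\tilde a_x\|^2\le I_0r\delta,\qquad \sum_{y\ne x}\Big\|\sum_zU_{xz}\partial_{yz}\bar a_x\Big\|^2\le I_0r\delta.\tag{5}$$
For the last bound, apply the lemma to $f(v)=\tilde a_x(V+vU_x^T/\sqrt r)$ on $\{v:v_x=0\}$. These shifts leave row $x$, and hence $U_x$, unchanged.

For random $r$-tuples of vectors, write
$$\langle F,F'\rangle_*=\mathbb E\sum_z\langle F_z,F'_z\rangle,$$
with associated norm $\|\cdot\|_*$. Set
$$A_z=\sum_xU_{xz}a_x,\qquad P_z=\sum_y\partial^*_{yz}\tilde a_y .$$
Define $\tilde A$ and $\bar A$ like $A$, using $\tilde a$ and $\bar a$. By (4), Fact 3 and Cauchy–Schwarz,
$$\|A-\tilde A\|_*^2,\ \|A-\bar A\|_*^2\le r\,\mathbb E[\|U\|^2\delta]=o(r^2).\tag{6}$$
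The first three steps show that $A$ is close to $P$.

**Step 1: the norm of $A$.** Let $M=(1-k(0))I+k(0)\mathbf 1\mathbf 1^T$, which is positive semidefinite. Whenever the run is defined, $|\langle a_x,a_y\rangle-M_{xy}|\le\eta$. Thus, for every $V$,
$$\sum_z\|A_z\|^2\le\operatorname{tr}(MUU^T)+\eta\sum_{x,y}|(UU^T)_{xy}| .$$
The first term has expectation $r^2/2$. The second has expectation at most $\eta(r^2+r^{5/2})=o(r^2)$. Hence $\|A\|_*^2\le r^2/2+o(r^2)$.

**Step 2: the norm of $P$.** The commutator of $\partial_{yz}$ and $\partial^*_{xz}$ is $\mathbf 1_{x=y}(1-U_{xz}^2)$. Integrating by parts twice gives
$$\|P\|_*^2=\sum_{x,z}\mathbb E\big[(1-U_{xz}^2)\|\tilde a_x\|^2\big]+\sum_{x,y,z}\mathbb E\langle\partial_{yz}\tilde a_x,\partial_{xz}\tilde a_y\rangle .$$
The first sum is at most $(1+\eta)r^2/2$. By Cauchy–Schwarz and (5), the second is at most $I_0r^2\,\mathbb E\delta$. Hence $\|P\|_*^2\le r^2/2+o(r^2)$.

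**Step 3: their inner product.** Expand
$$\langle\bar A,P\rangle_*=\sum_{x,y,z}\mathbb E\langle U_{xz}\bar a_x,\partial^*_{yz}\tilde a_y\rangle .$$
After integration by parts, the terms with $y\ne x$ sum to
$$\sum_x\sum_{y\ne x}\mathbb E\Big\langle\sum_zU_{xz}\partial_{yz}\bar a_x,\ \tilde a_y\Big\rangle .$$
By the second bound in (5), this has absolute value at most $r\sqrt{2r}\,\mathbb E\sqrt{I_0r\delta}=o(r^2)$.

The terms with $y=x$ sum to
$$\sum_{x,z}\mathbb E\big[U_{xz}^2\langle\bar a_x,\tilde a_x\rangle\big]-\sum_{x,z}\mathbb E\big[U_{xz}\langle\bar a_x,\partial_{xz}\tilde a_x\rangle\big].$$
By (4), $\mathbb E|\langle\bar a_x,\tilde a_x\rangle-1|=o(1)$ uniformly in $x$, so the first sum is $r^2/2+o(r^2)$. The second sum is $o(r^2)$ by the first bound in (5).

With (6) and Step 2, we get $\langle A,P\rangle_*=r^2/2+o(r^2)$. Expanding the square now yields
$$\|A-P\|_*=o(r).\tag{7}$$

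Transposing $V$ exchanges the two groups and preserves its law. Define $\tilde b$ by the same smoothing as $\tilde a$, and put
$$B_x=\sum_zU_{xz}b_z,\qquad Q_x=\sum_z\partial^*_{xz}\tilde b_z .$$
The same argument gives $\|B-Q\|_*=o(r)$.

**Step 4: the contradiction.** Let
$$S=\mathbb E\sum_{x,z}U_{xz}\langle a_x,b_z\rangle=\langle A,b\rangle_*=\langle B,a\rangle_* .$$
We have $\|b\|_*=O(\sqrt r)$ and $\|b-\tilde b\|_*=o(\sqrt r)$, and likewise for $a$. By (6), (7) and their counterparts, each of
$$\langle P,\tilde b\rangle_*,\qquad\langle Q,\tilde a\rangle_*,\qquad\langle\tilde A,\tilde b\rangle_*$$
equals $S+o(r^{3/2})$. On the other hand, the product rule and integration by parts give
$$\langle P,\tilde b\rangle_*+\langle Q,\tilde a\rangle_*=\sum_{x,z}\mathbb E\,\partial_{xz}\langle\tilde a_x,\tilde b_z\rangle=\langle\tilde A,\tilde b\rangle_* .$$
Therefore $S=o(r^{3/2})$.

Finally, let $\mathcal E=\{\|V\|\le10\sqrt r\}$. Symmetry under $V\mapsto-V$ gives $\mathbb E[\mathbf 1_{\mathcal E}U_{xz}]=0$. Since $U_{xz}$ and $V_{xz}$ have the same sign, admissibility gives
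$$\begin{aligned}S&\ge\sum_{x,z}\mathbb E\Big[\mathbf 1_{\mathcal E}U_{xz}\Big(k\big(\tfrac{V_{xz}}{10\sqrt r}\big)-k(0)\Big)\Big]-\eta r^2\\&\ge\frac{\mu}{10\sqrt r}\sum_{x,z}\mathbb E[\mathbf 1_{\mathcal E}U_{xz}V_{xz}]-\eta r^2=\Big(\frac\mu{10}-o(1)\Big)r^{3/2}.\end{aligned}$$
This is a contradiction. ∎

## D Proof of the Result in Section 4.3

Put $q=\lfloor\log_2n\rfloor$ and assume $q\ge40$. Identify $2^q$ items with $\Gamma=\mathbb F_2^q$. Any further items duplicate one of these.

**The graph.** Choose $s_1,\dots,s_{8q}$ independently and uniformly in $\Gamma$. By Hoeffding's inequality, a given nontrivial character has average above $1/2$ on these elements with probability at most $e^{-q}$. A union bound lets us fix a choice for which all such averages are at most $1/2$. The $s_i$ then generate $\Gamma$. By Fourier expansion, every mean-zero $\psi:\Gamma\to\mathcal H$ satisfies
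$$\mathbb E_{g,i}\|\psi(g+s_i)-\psi(g)\|^2\ge\mathbb E_g\|\psi(g)\|^2.\tag{8}$$

Let $|\cdot|$ denote word length. The number of elements of length at most $q/10$ is at most
$$\sum_{i\le q/10}\binom{8q}{i}\le(80e)^{q/10}<2^q .$$
Fix $z\in\Gamma$ with $\ell=|z|>q/10$.

**The runs.** With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define
$$\alpha_g(x)=\frac\pi2\operatorname{clip}\Big(\frac{|x+g+z|-|x+g|}{\ell-2}\Big),\qquad h_g(x)=(\cos\alpha_g(x),\sin\alpha_g(x)).$$
These runs have three properties.

- Since $\alpha_{g+z}=-\alpha_g$, the runs $h_g$ and $h_{g+z}$ have the same Gram matrix. Choose one run from each pair, and denote its features by $\phi_g=\phi_{g+z}$.
- If $|x+g|\le1$, then $\alpha_g(x)=\pi/2$ and $\alpha_g(x+z)=-\pi/2$.
- If $g'=g+s_i$, each angle changes by at most $\pi/(\ell-2)$. The drift is therefore at most $2\pi/(\ell-2)\le40\pi/q$.

**The bound.** Put $\omega=\omega_\phi(40\pi/q)$ and $\psi(g)=\phi_g(g)-\phi_g(g+z)$. Then $\psi(g+z)=-\psi(g)$, so $\psi$ has mean zero. Moreover,
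$$\|\psi(g)\|^2\ge2k(1)-2k(-1)-4\eta\ge4(\mu-\eta).$$

In run $g'=g+s_i$, the items $g$ and $g'$ have identical embeddings, so their features are within $2\sqrt\eta$. The same holds for $g+z$ and $g'+z$. Hence
$$\|\psi(g')-\psi(g)\|\le4\sqrt\eta+2\sqrt\omega .$$
By (8), $\sqrt\omega\ge\sqrt{\mu-\eta}-2\sqrt\eta$. This is at least $\sqrt\mu/2$ when $\eta\le\mu/25$. ∎

## E Proof of the Result in Section 5

Let $r=2d$, so that $\beta=r/p$. Fix two runs with drift at most $\epsilon$, and let $G$ move along the segment between their Gram matrices. Throughout the segment, $G$ is positive semidefinite, has rank at most $r$, and has diagonal entries at most one. A dot denotes differentiation along the segment, so $|\dot G_{xy}|\le\epsilon$.

Write $R=R(G,D)$ and $L=(I+GD)^{-1}=I-RD$. The formula
$$R=G^{1/2}(I+G^{1/2}DG^{1/2})^{-1}G^{1/2}$$
shows that $R$ is positive semidefinite and decreasing in $D$, and that
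$$\|R^{1/2}D^{1/2}\|\le1,\qquad\operatorname{tr}(DR)\le r.\tag{9}$$
Differentiation gives
$$\dot R=L\dot GL^T-R\dot DR.\tag{10}$$
We also use the following bound, valid for every diagonal $\Lambda\succeq0$:
$$\|\Lambda^{1/2}\dot G\Lambda^{1/2}\|_F\le\epsilon\operatorname{tr}\Lambda.\tag{11}$$

**Lemma E.1.** *The maximizer $w=w^t$ of (1) is positive and smooth along the segment. With $D=t\operatorname{diag}(w)$,*
$$\max_xR_{xx}\le\frac{2r}t,\qquad \mathcal I_t:=\sum_x\frac{\dot w_x^2}{w_x}\le\frac{17p^2t^2\epsilon^2}{r}.$$

*Proof.* The entropy term forces the maximizer into the interior of the simplex and makes the Hessian negative definite. Smoothness follows from the implicit function theorem.

The optimality condition says that $tR_{xx}-\beta\log w_x$ is independent of $x$. Averaging with weights $w$ and using (9), we see that its value is at most $r+\beta\log n$. Also, (9) gives $tw_xR_{xx}\le1$. If $tR_{xx}>r$, then $w_x<1/r$, and so
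$$tR_{xx}\le r+\beta\log(n/r)\le2r .$$
This proves the first bound.

Now differentiate the optimality condition, multiply by $\dot w_x$, and sum over $x$. Put $\nu=\|R^{1/2}\dot DR^{1/2}\|_F$. Since $\sum_x\dot w_x=0$, equation (10) gives
$$\beta\mathcal I_t+\nu^2=t\sum_x\dot w_x\big(\dot G-RD\dot G-\dot GDR+RD\dot GDR\big)_{xx}.$$
By Cauchy–Schwarz and (9),
$$|(RD\dot G)_{xx}|\le\epsilon\sqrt{t(RDR)_{xx}}\le\epsilon\sqrt{tR_{xx}}\le\epsilon\sqrt{2r}.$$
Since $\sum_x|\dot w_x|\le\sqrt{\mathcal I_t}$, the first three terms contribute at most $4t\epsilon\sqrt{r\mathcal I_t}$. By (9) and (11), the last contributes at most
$$\nu\,\|R^{1/2}D\dot GDR^{1/2}\|_F\le\nu t\epsilon .$$
Use $\nu t\epsilon-\nu^2\le t^2\epsilon^2/4$ and $4t\epsilon\sqrt{r\mathcal I_t}\le\beta\mathcal I_t/2+8pt^2\epsilon^2$. This gives $\beta\mathcal I_t/2\le(8p+1/4)t^2\epsilon^2$. The second bound follows because $p>1/2$. ∎

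**Exactness.** For $j\ge1$ we have $D_j\succeq E_{j-1}$, so Lemma E.1 gives $R_j(x,x)\le4r2^{-j}$. This also holds for $j=0$, where $R_0=G$. The Woodbury identity gives
$$\langle\phi^j(x),\phi^j(y)\rangle=(R_j-R_{j+1})(x,y).$$
Summing over $j$ proves exactness and the stated truncation bound. It also follows that
$$\|\phi^j(x)\|^2\le4r2^{-j}.\tag{12}$$

**The derivative of one stage.** Fix $j$ and $x$, and abbreviate
$$t=2^j,\quad\lambda=4r/t,\quad\tau=pt\epsilon,\quad D=D_j,\quad R=R_j,$$
$$S=E_j^{1/2},\quad N=I+SRS,\quad T=N^{-1/2}S .$$
Then $\|TR^{1/2}\|\le1$, and $R_{yy}\le\lambda$ for all $y$.

First consider the change in the weights. Lemma E.1 gives $\|\dot S\|_F^2=t\mathcal I_t/4\le17\tau^2/\lambda$. For $j\ge1$, Cauchy–Schwarz and the same lemma give
$$\sum_y\dot D_{yy}^2/D_{yy}\le\sum_{i<j}2^i\mathcal I_{2^i}\le17\tau^2/\lambda .$$
For $j=0$ we have $\dot D=0$. Using $R_{yy}\le\lambda$ and (9), we conclude that
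$$\|\dot SR^{1/2}\|_F\le5\tau,\qquad\|R^{1/2}\dot DR^{1/2}\|_F\le5\tau.\tag{13}$$

Next consider the direct change in $G$. Let $\Lambda=D+E_j+\lambda^{-1}e_xe_x^T$, a positive diagonal matrix with trace at most $3t$. Expanding $L=I-RD$ and using (9) and (11), we obtain
$$\|TL\Lambda^{-1/2}\|\le2,\qquad\|\Lambda^{-1/2}L^Te_x\|\le2\sqrt\lambda,\qquad\|\Lambda^{1/2}\dot G\Lambda^{1/2}\|_F\le3t\epsilon\le6\tau.\tag{14}$$

Write $\phi^j(x)=N^{-1/2}v$ with $v=SRe_x$. Then $\dot v=\dot SRe_x+S\dot Re_x$ and $\dot N=\dot SRS+SR\dot S+S\dot RS$. Substituting (10) and applying (13) and (14) gives
$$\|N^{-1/2}\dot v\|\le(5+24+5)\tau\sqrt\lambda,\qquad\|N^{-1/2}\dot NN^{-1/2}\|_F\le(10+24+5)\tau .$$

Let $Y$ be the derivative of $N^{1/2}$. In an eigenbasis of $N$, with eigenvalues $\sigma_a$, it has entries $Y_{ab}=\dot N_{ab}/(\sqrt{\sigma_a}+\sqrt{\sigma_b})$. Hence $\|N^{-1/2}Y\|_F\le\|N^{-1/2}\dot NN^{-1/2}\|_F$. Since
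$$\dot\phi^j(x)=N^{-1/2}\dot v-N^{-1/2}Y\phi^j(x),$$
equation (12) yields
$$\|\dot\phi^j(x)\|\le73\tau\sqrt\lambda=146\,p\epsilon\sqrt{r2^j}.$$

**Summing the stages.** Integrate this bound along the segment, and use (12) as an alternative bound for each stage:
$$\|\phi_h(x)-\phi_{h'}(x)\|^2\le\sum_{j\ge0}\min\big\{146^2p^2\epsilon^2r2^j,\ 16r2^{-j}\big\}\le Crp\epsilon .$$
The last inequality follows by splitting the sum at $2^j=1/(p\epsilon)$. ∎

## F Proof of Theorem 1

**Upper bound.** Proposition 4 handles the linear kernel. For the Gaussian kernel, compose (2) with a feature map $\Psi$ of $e^{-\|u-v\|^2}$ on $\mathcal H$. The result is exact, and
$$\|\Psi(u)-\Psi(v)\|^2=2-2e^{-\|u-v\|^2}\le2\|u-v\|^2 .$$
In both cases the features have norm at most one, so the instability is also at most $4$.

**Lower bound.** Let $\phi$ be exact and let $0<\gamma\le1$. Put $\sigma_\gamma^2=\gamma^2$ for the linear kernel and $\sigma_\gamma^2=2-2e^{-\gamma^2}$ for the Gaussian kernel. In both cases $\sigma_\gamma\ge\gamma$.

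First compare the zero representation with one in which a single item has norm $\gamma$. The drift is $\gamma^2$, and the feature distance between that item and another changes from $0$ to $\sigma_\gamma$. Hence
$$\omega_\phi(\epsilon)\ge\tfrac14\min\{1,\epsilon\}.\tag{15}$$

Next, given a normalized representation $h$ of $n-1$ items, let $h_\gamma$ equal $\gamma h$ on those items and place item $n$ at the origin. Define
$$\phi^\gamma_h(x)=\big(\phi_{h_\gamma}(x)-\phi_{h_\gamma}(n)\big)/\sigma_\gamma .$$
In the linear case this is exact for $k(s)=s$. In the Gaussian case it is exact for
$$k(s)=\frac{e^{-2\gamma^2(1-s)}-2e^{-\gamma^2}+1}{2-2e^{-\gamma^2}},$$
which satisfies $k(1)=1$, $k(0)\ge0$ and $k'\ge e^{-4}$ on $[-1,1]$. Both kernels are therefore $e^{-4}$-admissible. Moreover,
$$\omega_{\phi^\gamma}(\epsilon_0)\le4\gamma^{-2}\omega_\phi(\gamma^2\epsilon_0).$$

If $d$ is large, apply Proposition 2 in dimension $d'=\min\{d,n-1\}$ with $\epsilon_0=1/d'$. If $n$ is large, apply Proposition 3 with $\epsilon_0=C/\log(n-1)$. In each case, choosing $\gamma^2=\min\{1,\epsilon/\epsilon_0\}$ gives $\omega_\phi(\epsilon)\ge c\min\{1,\epsilon/\epsilon_0\}$. Inequality (15) covers bounded $d$ or $n$. Taking the largest of these bounds proves
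$$\omega_\phi(\epsilon)\ge c\min\{1,(d+\log n)\epsilon\}.\qquad∎$$
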